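# Evaluating the Loss Probability of a Large Multichannel System with FCFD Preemptive Priority Discipline: When Erlang's Formula Fails and When It Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $m$-channel loss system with Poisson input, preemptive priorities and the First Come, First Displaced (FCFD) protocol, as $m\to\infty$ with arrival rates of order $m$. Service times are positive, depend on the priority, and have a finite moment of order greater than one. We ask whether the loss probability of a prescribed priority obeys Erlang's formula. If the load per channel of this and the higher priorities has a limit below one, the formula is asymptotically exact unless the service time has an atom at its largest value, and we find the correction factor. At critical load, under a regular variation condition, we obtain exact asymptotics in three regimes determined by the extreme tail of the service time. Erlang's order $m^{-1/2}$ becomes $m^{-1/4}$ for uniform service and $(\log m/m)^{\alpha/(2\alpha-2)}$ for a Pareto tail of index $\alpha>1$. Under the same condition, we find the threshold number of spare channels at which Erlang's formula is restored.

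**Keywords:** multichannel loss system; loss probability; FCFD protocol; many-server asymptotics; insensitivity; ballot theorem.

## 1. Introduction

Loss systems with displacing priorities go back to Katzschner [1]. If all service times are exponential with a common mean, the loss probabilities are expressed through Erlang's formula [2], [3]. Simulations in [3], for a discipline without displacement inside a class, show that the lower priorities are sensitive to the service time distribution. Under FCFD, a job may also displace the oldest job of its own priority, so even a single class is sensitive. For a single class, exact formulas are known for constant service and for exponential service with an atom at zero [4], [5]. The same rule, with exponential service, is used to keep status updates fresh [6]. For general distributions, Tatashev, Seleznjev and Yashina [7] proposed an approximation based on a one-channel busy period. It is exact for one channel and in the exponential cases above, and it was tested with two channels. We know of no many-server asymptotics for FCFD with general service times.

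This paper asks whether the sensitivity survives when the number of channels is large. The FCFD protocol displaces the oldest of many jobs, so the work removed by a displacement is a residual service time at an extreme age. Assume that service times are positive and have a moment of order greater than one. We prove that at a fixed load below capacity this effect vanishes, unless the service time has an atom at its largest value.

At critical load the effect can change the order of the loss probability. Under a regular variation condition we find exact asymptotics when the mean residual service time at the relevant age tends to zero, to a positive constant, or to infinity. Erlang's order $m^{-1/2}$ [8] holds only in the second case. In the third case, adding $O(\sqrt m)$ channels does not change the leading term. Between the two load regimes, Erlang's formula returns when the number of spare channels passes a threshold. The threshold has order $m^{2/3}$ for uniform service and is asymptotic to $\sqrt{m\log m/(\alpha-1)}$ for a Pareto tail of index $\alpha$.

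Several ideas in the proofs are classical. These are the Gaussian limit of the infinite-server queue [9], the $\sqrt{2\log n}$ growth of weakly dependent Gaussian maxima [10], the factorization of a first passage density [11], and ballot identities derived from stationarity [12]. We prove the versions that we need.

Section 2 gives the model and the assumptions. Section 3 reduces the problem to an auxiliary infinite-channel system. Section 4 treats critical load. Section 5 estimates a first passage density, which is used in Section 6 for systems with spare capacity. Section 7 contains examples and determines the asymptotic accuracy of the approximation of [7].

## 2. System Description

There are $m$ channels and $N$ priorities, priority 1 being the highest. Jobs of priority $j$ form a Poisson process of rate $\lambda_j$. Their service times have distribution $B_j$, tail $\bar B_j=1-B_j$ and mean $b_j$. All arrival processes and service times are independent.

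An arriving job takes a free channel if there is one. It is lost if all channels serve jobs of strictly higher priority. Otherwise it displaces the oldest job of the lowest priority in service, and that job is lost.

Fix a priority $i$, and let $\gamma$ be the stationary probability that a job of this priority is lost, on arrival or later. Lower priorities do not affect $\gamma$, and we discard them. Put $\Lambda_j=\sum_{l\le j}\lambda_l$ and $R_j=\sum_{l\le j}\lambda_lb_l$. We omit the index $i$ in $\lambda_i,\Lambda_i,R_i,B_i,b_i$. All limits are taken as $m\to\infty$, under the following standing assumption.

**(A)** For $j\le i$, the distribution $B_j$ is fixed, $B_j(0)=0$, and $B_j$ has a finite moment of order $1+\eta$ for some $\eta>0$. Moreover, $\lambda_j/m\to a_j\in(0,\infty)$ and $r=\sum_{j\le i}a_jb_j\le1$.

Write
$$\Delta=m-R,\qquad \beta_m=\frac{\Delta}{\sqrt m},\qquad \pi_k(\rho)=\frac{e^{-\rho}\rho^k}{k!},\qquad E_m(R)=\frac{\pi_m(R)}{\sum_{k\le m}\pi_k(R)},\qquad \mathcal E=\frac{\Lambda}{\lambda}E_m(R).$$
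For exponential service with a common mean, $\gamma=\mathcal E-\Lambda_{i-1}E_m(R_{i-1})/\lambda$, and under (A) the second term is exponentially smaller than the first. So we say that *Erlang's formula holds* if $\gamma\sim\mathcal E$. The letters $C,c$ denote positive constants that do not depend on $m$.

Let $I_j(t)=\int_t^\infty\bar B_j(s)\,ds$ and $I=I_i$. By (A), $I_j(t)\le Ct^{-\eta}$. Let $\omega\le\infty$ be the right endpoint of $B$. The function $I$ decreases strictly from $b$ to $0$ on $[0,\omega)$. Define
$$\psi(x)=\bar B(I^{-1}(x)),\qquad 0<x\le b,$$
with $\psi(0)=0$ and $\psi(x)=1$ for $x>b$. Then $\psi$ is nondecreasing, $x/\psi(x)$ is the mean residual service time at age $I^{-1}(x)$, and
$$\bar B(t)=\psi(I(t)),\qquad I^{-1}(x)-I^{-1}(x')=\int_x^{x'}\frac{du}{\psi(u)}\quad(0<x<x'\le b).\tag{1}$$

When $r=1$ we also use the following condition. It holds for all the distributions listed in Section 7.

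**(RV)** For some $\kappa\ge0$ and every $v>0$, $\psi(vx)/\psi(x)\to v^\kappa$ as $x\downarrow0$.

By monotonicity this convergence is locally uniform in $v$. Also $\psi(2x)/\psi(x)$ is bounded, so for some $\kappa_1$
$$\psi(vx)\le Cv^{\kappa_1}\psi(x),\qquad v\ge1,\ x>0.\tag{2}$$
In particular, $\psi(x)\ge cx^{\kappa_1}$ for $x\le1$.

We use two standard Poisson bounds. If $\Pi$ is a Poisson counting process on an interval, with total mean at most $\mu$, then the exponential martingale inequality gives
$$P\big(\sup|\Pi-E\Pi|\ge x\big)\le2\exp\Big(-\frac{x^2}{2(\mu+x)}\Big).\tag{3}$$
Since $(\log\pi_m)'(\rho)=(m-\rho)/\rho$, we also have
$$\pi_m(\rho)\le e^{-(\rho'-\rho)^2/(2m)}\pi_m(\rho'),\qquad 0\le\rho\le\rho'\le m.\tag{4}$$

## 3. Auxiliary infinite-channel system

Regard the jobs as a marked Poisson process on the whole time axis. Call a job *alive* from its arrival until its service time has elapsed, whether or not it is lost. Almost surely there are arbitrarily early times at which no job is alive. This determines the stationary regime of the loss system.

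Let $H(t)$ be the number of alive jobs with priority higher than $i$. Let $Y(t)$ be the number of alive jobs of priority $i$ that arrived after time $0$. Put
$$X(t)=H(t)+Y(t),\qquad T=\inf\{t\ge0:X(t)\ge m\}.$$
The variable $X(t)$ is Poisson with mean $\rho(t)=R-\lambda I(t)$. We write $\tilde X=X-\rho$. The upward jumps of $X$ form a Poisson process of rate $\Lambda$. The downward jumps form a Poisson process of intensity at most $\Lambda$. These two processes are dependent.

Fix a large constant $K>1/\eta$. Let $\Omega$ be the event that no job of priority higher than $i$ that arrived before time $-m^K$ is alive at time $0$. Then $P(\Omega^c)\le Cm^{1-K\eta}$.

**Lemma 1.** *We have*
$$E[\bar B(T);\Omega]-Ce^{-cm}\pi_m(\min(R,m))\le\gamma\le E\bar B(T).$$

*Proof.* Tag a job of priority $i$ that arrives at time $0$ with service time $S$. Let $H^\circ\le H$ be the number of higher priority jobs actually in service. This process does not depend on the jobs of priority $i$.

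While the tagged job is in service, every later job of priority $i$ is accepted, and none of them is displaced. Thus exactly $H^\circ+Y$ jobs in service rank above the tagged job. It is lost if and only if $H^\circ+Y$ equals $m$ at some time in $[0,S)$. Since $S$ is independent of $X$, the upper bound follows.

A higher priority job can be lost only at an arrival that finds $H\ge m$. The mean number of such arrivals in $[-m^K,S]$ is at most $\Lambda(m^K+b)P(H(0)\ge m)$. If there is none and $\Omega$ occurs, then $H^\circ=H$ on $[0,S]$. Finally, $\min(R,m)-R_{i-1}\ge cm$, so (4) gives
$$P(H(0)\ge m)\le C\pi_m(R_{i-1})\le Ce^{-cm}\pi_m(\min(R,m)).$$
This proves the lower bound. ∎

Put $x_m=\sqrt m/\lambda$. In the stationary regime, on average $\sqrt m$ alive jobs of priority $i$ are older than $I^{-1}(x_m)$.

**Lemma 2.** *For each $\varepsilon\in(0,1)$ there are $C,c$ such that, for large $m$, all $t\in[0,\omega)$ and all $z\ge0$,*
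$$P\Big(\max_{0\le s\le t}X(s)\ge\rho(t)+z\sqrt m\Big)\le C\Big(1+\min\Big\{t,\frac{x_m}{\bar B(t)}\Big\}\Big)\Big(e^{-(1-\varepsilon)z^2/2}+e^{-cm}\Big).$$

*Proof.* Take a small $\varepsilon'>0$ and a constant $h>0$ with $\Lambda h\le\varepsilon'^2m/2$. Suppose first that $z\le\varepsilon'\sqrt m/2$. By (3), for any $s\ge0$,
$$P\big(\tilde X(s)\ge(1-2\varepsilon')z\sqrt m\big)\le2e^{-(1-\varepsilon)z^2/2}.$$
Also by (3), each of the two centred jump processes moves by $\varepsilon'z\sqrt m$ on $[s,s+h]$ with probability at most $2e^{-z^2/2}$. Larger values of $z$ are covered by monotonicity. Hence, for any interval $J$ and any $z\ge0$,
$$P\Big(\sup_J\tilde X\ge z\sqrt m\Big)\le C(1+|J|)\big(e^{-(1-\varepsilon)z^2/2}+e^{-cm}\big).$$

Divide $[0,t]$ into the $O(\sqrt m)$ intervals $J_k$ on which $k\sqrt m\le\rho(t)-\rho(s)\le(k+1)\sqrt m$. Since $\rho'(s)\ge\lambda\bar B(t)$ for almost all $s\le t$, we have $|J_k|\le\min\{t,x_m/\bar B(t)\}$. Apply the last bound to $J_k$ with $z+k$ in place of $z$, and sum over $k$. ∎

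## 4. Evaluation of loss probability at critical load

Define
$$e_m=\frac{x_m}{\psi(x_m)},\qquad L_m=\sqrt{2\log\max(e_m,1)}.$$
Thus $e_m$ is the mean residual service time at age $I^{-1}(x_m)$. Let $Z$ be a standard normal variable.

**Theorem 1.** *Assume (A), (RV) and $r=1$.*

*(a) If $\beta_m\to\beta\in\mathbb R$ and $e_m\to0$, then*
$$\gamma\sim\psi(x_m)\,E[(Z-\beta)^\kappa;\,Z>\beta].$$

*(b) If $\beta_m\to\beta\in\mathbb R$ and $e_m\to1/\theta\in(0,\infty)$, then*
$$\gamma\sim\psi(x_m)\,Ee^{-\theta\tau},\qquad\tau=\inf\{s\in\mathbb R:\xi(s)\ge\beta+e^{-\theta s}\}.$$
*Here $\xi$ is the continuous centred stationary Gaussian process with covariance function $\sum_{j\le i}a_jI_j(|s|)$, and $0<Ee^{-\theta\tau}<\infty$.*

*(c) If $v_m=L_m-\beta_m\to\infty$ and $L_m=O(v_m)$, then $\gamma\sim\psi(v_mx_m)$. In particular, if $\beta_m$ is bounded and $e_m\to\infty$, then*
$$\gamma\sim\psi\big(x_m\sqrt{2\log e_m}\big).$$

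*Proof.* Put $V_m=I(T)/x_m$ and $t_v=I^{-1}(vx_m)$. Then
$$\{V_m\ge v\}=\{T\le t_v\},\qquad m-\rho(t_v)=(\beta_m+v)\sqrt m.$$
By (2), $1/\psi(x_m)$ and $e_m$ grow at most polynomially in $m$. So Lemma 1, with $K$ large, gives
$$\gamma=E\psi(V_mx_m)+o(\psi(x_m)).\tag{5}$$
For $v\ge\max(1,-\beta_m)$, Lemma 2 gives
$$P(V_m\ge v)\le C(1+e_m)e^{-(1-\varepsilon)(\beta_m+v)^2/2}+Ce^{-cm}.\tag{6}$$
Since $V_m\le C\sqrt m$, the last term contributes $o(1)$ to every moment of $V_m$.

In cases (a) and (b), all moments of $V_m$ are therefore bounded. By (2), the ratios $\psi(V_mx_m)/\psi(x_m)$ are uniformly integrable. Moreover, $\limsup_mP(T\le t_M)\to0$ as $M\to\infty$.

*Case (a).* Put $h_m=\sqrt{e_m}$. By (1), $t_v-t_1=O(e_m)=o(h_m)$ for fixed $v>0$. The interval $[t_M,t_1+h_m]$ thus has length $o(1)$. By (3), $\tilde X/\sqrt m$ differs from its value at $t_1$ by $o_P(1)$, uniformly on this interval. That value converges in distribution to $Z$.

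The boundary $(m-\rho(t))/\sqrt m$ is nonincreasing, is at least $\beta_m$, and equals $\beta_m+v$ at $t_v$. Letting $m\to\infty$ and then $M\to\infty$, we obtain
$$P(V_m\ge v)\to P(Z\ge\beta+v)\quad(v>0),\qquad\limsup P(T\le t_1+h_m)\le P(Z\ge\beta).$$

Fix $\varepsilon\in(0,1)$ and split $E\bar B(T)/\psi(x_m)$ into three parts.

- The event $\{T\le t_\varepsilon\}$ contributes $E[(Z-\beta)^\kappa;Z\ge\beta+\varepsilon]+o(1)$.
- On $\{t_\varepsilon<T\le t_1+h_m\}$ we have $\bar B(T)\le\psi(x_m)$. This event contributes at most $P(\beta\le Z\le\beta+\varepsilon)+o(1)$.
- On $\{T>t_1+h_m\}$ we have $\bar B(T)\le I(t_1)/h_m=h_m\psi(x_m)$. This event contributes $o(1)$.

Let $\varepsilon\downarrow0$ and use (5).

*Case (b).* The function $x/\psi(x)$ is regularly varying with index $1-\kappa$ and has a finite positive limit along $x_m$. Hence $\kappa=1$. Also $\omega=\infty$, since otherwise $e_m\le\omega-t_1\to0$. So $t_1\to\infty$. By (1), $t_v-t_1\to-\theta^{-1}\log v$. Consequently
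$$\frac{m-\rho(t_1+s)}{\sqrt m}\to\beta+e^{-\theta s}$$
locally uniformly in $s\in\mathbb R$.

For $0\le s\le t$,
$$\operatorname{Cov}(X(s),X(t))=\sum_{j\le i}\lambda_jI_j(t-s)-\lambda I(t).$$
The central limit theorem for Poisson counts shows that the finite-dimensional distributions of $\tilde X(t_1+\cdot)/\sqrt m$ converge to those of $\xi$. Each of the two centred jump processes, divided by $\sqrt m$, is tight with continuous limits, because its intensity is $O(m)$. Thus the convergence is functional on compact intervals.

The maximum of $\xi(s)-e^{-\theta s}$ over a compact interval has no atoms. Indeed, the covariance is strictly positive, so $\xi(s)$ is a positive multiple of $\xi(0)$ plus a process independent of $\xi(0)$. Given that process, the maximum is strictly increasing in $\xi(0)$.

Therefore the probability that $X\ge m$ somewhere in $[t_M,t_v]$ converges to the corresponding probability for $\xi$. Letting $M\to\infty$ gives $V_m\Rightarrow e^{-\theta\tau}$. Uniform integrability and (5) give the formula and the finiteness of the constant. The constant is positive because $P(\xi(0)\ge\beta+1)>0$.

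*Case (c).* We have $L_m=O(\sqrt{\log m})$ and $\beta_m=o(\sqrt m)$, so $v_mx_m\to0$. By (2), (5) and (RV), it suffices to show that $V_m/v_m$ tends to $1$ in probability and has bounded moments.

Note that $1+e_m\le2e^{L_m^2/2}$ and $\beta_m+uv_m=L_m+(u-1)v_m$. Fix $u_0>1$. Since $L_m=O(v_m)$, inequality (6) with sufficiently small $\varepsilon$ gives
$$P(V_m\ge uv_m)\le Ce^{-(u-1)^2v_m^2/4}+Ce^{-cm},\qquad u\ge u_0.$$
This proves the upper bound and the moment bounds.

It remains to show that $P(T\le t_v)\to1$ for $v=(1-\varepsilon)v_m$ and fixed $\varepsilon\in(0,1)$. Passing to a subsequence, assume that $L_m/v_m$ converges. If the limit is zero, then $\beta_m+v=L_m-\varepsilon v_m\to-\infty$. In this case $P(X(t_v)\ge m)\to1$ by Chebyshev's inequality.

Otherwise $v_m\asymp L_m$ and $e_m\to\infty$. For some fixed $\varepsilon'\in(0,1)$ and large $m$,
$$\beta_m+v+1\le z:=(1-\varepsilon')L_m.$$
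By (1) and (2), the interval $J=[t_{v+1},t_v]$ has length at least $ce_m(v+1)^{-\kappa_1}=e_m^{1-o(1)}$. On $J$ we have $\rho=m+O(L_m\sqrt m)$ and $\rho+z\sqrt m\ge m$.

Choose $n=\lfloor e_m^{1-\varepsilon'}\rfloor$ points $s_l\in J$ with spacing $d=e_m^{\varepsilon'/2}$, and put $F_l=\{\tilde X(s_l)\ge z\sqrt m\}$. Each $F_l$ implies $T\le t_v$. By Cramér's theorem [13, Section XVI.7], a Poisson variable with mean $\mu\to\infty$ exceeds $\mu+x\sqrt\mu$ with probability $(1+o(1))P(Z>x)$ when $0\le x=o(\mu^{1/6})$. Hence, uniformly in $l$,
$$P(F_l)\sim P(Z>z)=e_m^{-(1-\varepsilon')^2+o(1)},$$
and so $\sum_lP(F_l)\to\infty$.

For $k\ne l$, write $X(s_k)=X_0+X'$ and $X(s_l)=X_0+X''$, where $X_0$ counts the jobs common to both. These three variables are independent and Poisson, and $EX_0\le Cmd^{-\eta}$. By (3),
$$P\big(X_0-EX_0\ge z^{-2}\sqrt m\big)\le2\exp\big(-c\min\{d^\eta z^{-4},\sqrt m\,z^{-2}\}\big)=o\big(P(Z>z)^2\big).$$
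Outside this event, $F_k\cap F_l$ requires both $X'$ and $X''$ to exceed their means by $(z-z^{-2})\sqrt m$. These means equal $m(1+o(z^{-2}))$. Cramér's theorem now gives $P(F_k\cap F_l)\le(1+o(1))P(Z>z)^2$, uniformly in $k\ne l$. By Chebyshev's inequality, some $F_l$ occurs with probability tending to one. ∎

**Remark 1.** For bounded $\beta_m$ we have $\mathcal E\asymp m^{-1/2}$ and $\psi(x_m)\asymp m^{-1/2}/e_m$. Hence $\gamma/\mathcal E\to\infty$ if $e_m\to0$. If $e_m\to\infty$, then (2) gives $\gamma/\mathcal E\le CL_m^{\kappa_1}/e_m\to0$. Passing to subsequences, we conclude that under (RV) and for bounded $\beta_m$, *the order $\gamma\asymp m^{-1/2}$ holds if and only if $e_m$ stays bounded away from zero and infinity.*

**Remark 2.** Take $i=1$, $\bar B(t)=e^{-t}$ and $\lambda=m$. Then $\xi(s)=e^{-s}\mathcal W(e^{2s})$ for a standard Brownian motion $\mathcal W$, and $e^{2\tau}$ is its first passage time to level $1$. Thus $e^{-\tau}$ is distributed as $|Z|$, and case (b) recovers the known value $E_m(m)\sim\sqrt{2/(\pi m)}$.

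## 5. Evaluation of first passage density

In this section $\beta_m\to\infty$. By the Mecke formula [14, Theorem 4.1], $T$ has on $(0,\infty)$ the density
$$\Lambda\,\pi_{m-1}(\rho(t))\,q(t),\qquad q(t)=P\big(X(s)\le m-1\text{ for }0\le s\le t\mid X(t)=m-1\big).\tag{7}$$
Let $q^\Omega(t)$ be the conditional probability that this event and $\Omega$ both occur. It gives the density of $T$ on $\Omega$ in the same way.

Fix $t$ and look backwards in time. Let $A(s)$ be the number of jobs counted in $X(t)$ that arrived after $t-s$. Let $D(s)$ be the number of jobs counted in $X(t-s)$ that are not alive at $t$. Then
$$X(t-s)=X(t)+D(s)-A(s).$$
Given $X(t)=k$, the $k$ ages are independent and identically distributed, and they are independent of the jobs not alive at $t$. For $s\le t$ their distribution function is $\ell(s)/\rho(t)$, where $\ell(s)=\sum_{j\le i}\lambda_j\int_0^s\bar B_j$. Define
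$$g_h(k)=P(D\le A\text{ on }[0,h]\mid X(t)=k),\qquad G_h(n)=\sum_k\pi_k(n)g_h(k).$$
The function $g_h(k)$ is nondecreasing in $k$ and nonincreasing in $h$, and $q(t)=g_t(m-1)$.

For $n\ge\rho(t)$, the mixture $G_h(n)$ has a simple realization. Take the unconditioned system and add independent *extra* jobs. They form a Poisson process whose intensity is $n/\rho(t)-1$ times that of the jobs counted in $X(t)$.

**Lemma 3.** *Let $0<h\le t/2$, $\rho=\rho(t)\le n$ and $\nu=\sum_{j\le i}\lambda_j\bar B_j(h)$. Then*
$$\frac\nu\Lambda\Big(1-\frac\rho n+\frac{\rho\lambda}{n\Lambda}\bar B(t)\Big)\le G_h(n)\le1-\frac\rho n+\frac{\rho\lambda}{n\Lambda}\bar B(t-h)+\frac4{\sqrt{\Lambda h}}.$$

*Proof.* Call a job short if its service time is at most $h$, and long otherwise. Let $Q$ be the stationary number of alive short jobs. Short jobs arrive at rate $\Lambda-\nu$.

We first prove a ballot estimate. Let $U=Q+\Pi_+-\Pi_-$, where $\Pi_\pm$ are Poisson processes with constant rates $\nu_+\ge\nu_-\ge0$, independent of each other and of $Q$. The process $U$ has stationary increments, and its upward jumps have rate $\mu=\Lambda-\nu+\nu_+$. The function $f(s)=P(U(s)=\max_{[0,s]}U)$ is nonincreasing.

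The running maximum of $U$ increases by one exactly at the upward jumps that find $U$ at its maximum. By the Mecke formula,
$$E\Big[\max_{[0,s]}U-U(0)\Big]=\mu\int_0^sf(u)\,du.$$
The left side is at least $(\nu_+-\nu_-)s$. By Doob's $L^2$ inequality for the two centred jump processes, it is at most $(\nu_+-\nu_-)s+4\sqrt{\mu s}$. Use the lower bound as $s\to\infty$ and the upper bound at $s=h$. Since $f$ is nonincreasing, we obtain
$$\frac{\nu_+-\nu_-}\mu\le f(h)\le\frac{\nu_+-\nu_-}\mu+\frac4{\sqrt{\mu h}}.\tag{8}$$

Now put $\zeta=n/\rho$ and use the realization with extra jobs. Every short job alive during $[t-h,t]$ arrived after time $0$. Hence, for $s\le h$,
$$D(s)-A(s)=Q(t-s)-Q(t)+D^\circ(s)-A^\circ(s).$$
Here $D^\circ(s)$ counts the departures of long jobs from $X$ in $(t-s,t]$, and $A^\circ(s)$ counts the arrivals of long or extra jobs in this interval. The processes $Q,D^\circ,A^\circ$ involve disjoint sets of jobs, so they are independent.

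The process $A^\circ$ is Poisson with intensity $\nu+(\zeta-1)\ell'(s)$, which lies between $\zeta\nu$ and $\nu+(\zeta-1)\Lambda$. The process $D^\circ$ is Poisson with intensity $\nu-\lambda\bar B(t-s)$. By thinning, $G_h(n)$ is at least $f(h)$ computed with
$$\nu_+=\zeta\nu,\qquad\nu_-=\nu-\lambda\bar B(t),$$
and at most $f(h)$ computed with
$$\nu_+=\nu+(\zeta-1)\Lambda,\qquad\nu_-=\nu-\lambda\bar B(t-h).$$
In the first case $\mu\le\zeta\Lambda$, and in the second case $\mu=\zeta\Lambda$. Both bounds now follow from (8). ∎

Put
$$\delta=\frac\Delta m,\qquad y_m=\frac1{\lambda\delta}=\frac{x_m}{\beta_m},\qquad\sigma_m(w)=\frac{\lambda\,\psi(wy_m)}{\Lambda\delta},\qquad h_0=\frac1{\beta_m},\qquad n_\pm=m\pm\frac{\Delta}{\sqrt{\beta_m}}.$$
The shifts $|n_\pm-m|$ are $o(\Delta)$ and are much larger than $\sqrt m$. Fix $t_*\in(0,\omega)$.

A Poisson variable with mean $n_+$ is at least $m-1$ with probability tending to one. So for $h\le h_0$, monotonicity shows that both $q(t)$ and $G_{h_0}(m)$ are at most $(1+o(1))G_h(n_+)$. By Lemma 3, uniformly in $t\in[t_*,\omega)$ and $0<h\le h_0$,
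$$\max\{q(t),G_{h_0}(m)\}\le(1+o(1))\Big(1-\frac{\rho(t)}m+\frac{\rho(t)\lambda}{m\Lambda}\bar B(t-h)+\frac4{\sqrt{\Lambda h}}\Big).\tag{9}$$

Write $t=I^{-1}(wy_m)$. Then $\rho(t)=R-w/\delta$ and $1-\rho(t)/m=\delta(1+w/\beta_m^2)$. For fixed $\varepsilon\in(0,1]$ choose
$$h=\min\Big\{h_0,\frac{\varepsilon y_m}{\psi((w+\varepsilon)y_m)}\Big\}.$$
By (1), $\bar B(t-h)\le\psi((w+\varepsilon)y_m)$. Also $1/(\Lambda h)\le\delta^2\big(C/\beta_m+\sigma_m(w+\varepsilon)/\varepsilon\big)$. So (9) gives, uniformly for $t\in[t_*,\omega)$,
$$\frac{\max\{q(t),G_{h_0}(m)\}}\delta\le(1+o(1))\Big(1+\frac w{\beta_m^2}+\sigma_m(w+\varepsilon)+4\sqrt{\sigma_m(w+\varepsilon)/\varepsilon}\Big).\tag{10}$$

**Lemma 4.** *Suppose that either $r<1$, or $r=1$, (RV) holds, $\beta_m\to\infty$ and $\limsup L_m/\beta_m<1$. Then, for fixed $w>0$ and $t=I^{-1}(wy_m)$,*
$$q^\Omega(t)\ge(1-o(1))\,\delta\,(1+r\sigma_m(w)).$$

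*Proof.* Condition on $X(t)=m-1$. Consider the events
$$\{D\le A\text{ on }[0,h_0]\}\qquad\text{and}\qquad F=\{D\le A\text{ on }[h_0,t]\}\cap\Omega.$$
Both are decreasing in each of the $m-1$ ages and in the Poisson configuration of the jobs not alive at $t$. By the Harris inequality, decreasing events of independent real variables and an independent Poisson process are positively correlated (see [14, Theorem 20.4] for the Poisson part). Therefore
$$q^\Omega(t)\ge g_{h_0}(m-1)\,P(F\mid X(t)=m-1).$$

*The first factor.* The ratio $\pi_k(n_-)/\pi_k(m)$ decreases in $k$. By (4), it is at most $e^{-\beta_m/2}$ for $k\ge m$. Hence
$$G_{h_0}(n_-)\le g_{h_0}(m-1)+e^{-\beta_m/2}G_{h_0}(m).$$
We have $G_{h_0}(m)=O(\delta(1+\sigma_m(w)))$. This is trivial if $r<1$, and otherwise it follows from (10) and (2). Since $B_j(0)=0$ and $h_0\to0$, we have $\nu/\Lambda\to1$ in Lemma 3. Its lower bound yields
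$$g_{h_0}(m-1)\ge(1-o(1))\,\delta\,(1+r\sigma_m(w)).$$

*The second factor.* We show that it tends to one. The conditioning multiplies the mean number of jobs counted in $X(t)$ in any set by $(m-1)/\rho(t)=O(1)$. So the conditional probability of $\Omega^c$ is $O(m^{1-K\eta})=o(1)$.

Call the event that $D(s)>A(s)$ for some $s\in[h_0,t]$ a failure. Its probability given $X(t)=k$ is nonincreasing in $k$. A Poisson variable with mean $n_-$ is at most $m-1$ with probability tending to one. It is therefore enough to bound the probability of failure in the system with extra jobs and $n=n_-$. In that system, failure at $s$ means
$$X(t-s)-X(t)>W(s).$$
Here $X$ is unconditioned, and $W(s)$ counts the extra jobs of age less than $s$. The process $W$ is Poisson with intensity $O(m)$, and $EW(s)\ge(1-o(1))\Delta\,\ell(s)/R$.

Fix a small $\varepsilon>0$ and a constant $s_0$ such that $\ell(s_0)\ge(1-\varepsilon)R$ for large $m$.

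For $s\le\min(s_0,t)$ we have $EW(s)\ge c\Delta s$, by concavity of $\ell$, while $E[X(t-s)-X(t)]\le0$. Suppose a failure occurs at such an $s\in[2^kh_0,2^{k+1}h_0]$. Then one of three centred Poisson processes deviates by $c\Delta2^kh_0$, namely $W$ or one of the two jump processes of $X$ run backwards from $t$. By Kolmogorov's inequality this has probability at most
$$\frac{Cm}{\Delta^2\,2^kh_0}=\frac{C}{2^k\beta_m}.$$
The sum over $k\ge0$ tends to zero.

Now let $t>s_0$. With probability tending to one, $W(s_0)\ge(1-2\varepsilon)\Delta$ and $X(t)\ge\rho(t)-\varepsilon\Delta$. A failure at some $s\in[s_0,t]$ then forces
$$\max_{[0,t]}X\ge\rho(t)+(1-3\varepsilon)\Delta.$$
Apply Lemma 2 with $z=(1-3\varepsilon)\beta_m$. Since $cw/m\le I(t)\le Ct^{-\eta}$, the time $t$ is at most polynomial in $m$. This makes the term with $e^{-cm}$ negligible. It also settles the case $r<1$, where $\beta_m^2\asymp m$. If $r=1$, then by (2)
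$$\frac{x_m}{\bar B(t)}=\frac{x_m}{\psi(wx_m/\beta_m)}\le C\beta_m^{\kappa_1}e^{L_m^2/2}.$$
Since $\limsup L_m/\beta_m<1$, the bound of Lemma 2 tends to zero when $\varepsilon$ is small enough. ∎

## 6. Evaluation of loss probability with spare capacity

Write
$$\sigma_m=\sigma_m(1)=\frac{\lambda m}{\Lambda\Delta}\,\psi\Big(\frac m{\lambda\Delta}\Big).$$

**Theorem 2.** *Assume (A) and $r<1$. Let $p$ be the mass of $B$ at $\omega$, with $p=0$ if $\omega=\infty$. Then*
$$\frac\gamma{\mathcal E}\to1+\frac{a_i}{a_1+\dots+a_i}\cdot\frac{pr}{1-r}.$$
*In particular, Erlang's formula holds if and only if $p=0$.*

**Theorem 3.** *Assume (A), (RV), $r=1$, $\beta_m\to\infty$ and $\limsup L_m/\beta_m<1$. Then*
$$(1-o(1))\big(1+\Gamma(1+\kappa)\sigma_m\big)\le\frac\gamma{\mathcal E}\le C(1+\sigma_m).$$
*If $\sigma_m\to0$ or $\sigma_m\to\infty$, then $\gamma/\mathcal E\sim1+\Gamma(1+\kappa)\sigma_m$. In particular, Erlang's formula holds if and only if*
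$$m\,\psi(1/\Delta)=o(\Delta).$$

*Proof of Theorems 2 and 3.* In both cases $\beta_m\to\infty$, so $\mathcal E\sim(\Lambda/\lambda)\pi_m(R)$. By (7) and (4),
$$P(T\le t_*)\le P(H(0)\ge m)+\Lambda t_*\pi_{m-1}(\rho(t_*))=o(\mathcal E).$$
On $(t_*,\omega)$ substitute $w=I(t)/y_m$, so that $|dw|=\lambda\delta\bar B(t)\,dt$. Lemma 1 and (7) give
$$(1-o(1))\int\varphi_m(w)\frac{q^\Omega(t)}\delta\,dw-o(1)\le\frac\gamma{\mathcal E}\le(1+o(1))\int\varphi_m(w)\frac{q(t)}\delta\,dw+o(1).\tag{11}$$
The integrals are over $0<w<I(t_*)/y_m$, with $t=I^{-1}(wy_m)$ and
$$\varphi_m(w)=\frac{\pi_{m-1}(R-w/\delta)}{\pi_m(R)}=\frac mR\Big(1-\frac w{\delta R}\Big)^{m-1}e^{w/\delta}.$$
The linear term of $\log\varphi_m$ in $w$ is $-wm(\Delta-1)/(R\Delta)$. The remainder is negative, and it is $O(\beta_m^{-2})$ for fixed $w$. Hence
$$\varphi_m(w)\to r^{-1}e^{-w/r},\qquad\varphi_m(w)\le Ce^{-w/2}.$$

Let $r<1$, so that $\delta\to1-r$. For fixed $w$ we have $t\to\omega$, and both $\bar B(t)$ and $\bar B(t-h_0)$ tend to $p$. Also $\Lambda h_0\to\infty$. Lemma 4 and inequality (9) with $h=h_0$ show that $q/\delta$ and $q^\Omega/\delta$ both tend to the limit stated in Theorem 2. Since $q/\delta$ is bounded, dominated convergence in (11) proves Theorem 2.

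Let $r=1$. By (RV) and (2),
$$\sigma_m(w)/\sigma_m\to w^\kappa,\qquad\sigma_m(w+\varepsilon)\le C(1+w)^{\kappa_1}\sigma_m.$$
Along any subsequence on which $\sigma_m$ converges in $[0,\infty]$, divide (11) by $1+\sigma_m$ and apply Lemma 4 and Fatou's lemma. This gives the lower bound. By (10) and dominated convergence,
$$\frac\gamma{\mathcal E}\le(1+o(1))\Big(1+\sigma_m\int_0^\infty e^{-w}(w+\varepsilon)^\kappa\,dw+C\sqrt{\sigma_m/\varepsilon}\Big).$$
Taking $\varepsilon=1$ gives the upper bound. If $\sigma_m$ tends to $0$ or to $\infty$, then $\sqrt{\sigma_m}=o(1+\sigma_m)$, and we may let $\varepsilon\downarrow0$ after $m\to\infty$. Finally, (2) gives $\sigma_m\asymp m\psi(1/\Delta)/\Delta$, which proves the last assertion. ∎

**Corollary.** *Assume (A), (RV), $r=1$ and $e_m\to\infty$, and fix $\varepsilon\in(0,1)$. If $\beta_m\ge(1+\varepsilon)L_m$, then $\gamma\sim\mathcal E$. If $0\le\beta_m\le(1-\varepsilon)L_m$, then $\gamma/\mathcal E\to0$.*

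*Proof.* In the first case $\sigma_m\le\psi(x_m)/\delta\le C/(e_m\beta_m)\to0$, and Theorem 3 applies. In the second case, Theorem 1(c) and (2) give $\gamma\le Cm^{-1/2}L_m^{\kappa_1}e^{-L_m^2/2}$. Since $\beta_m=O(\sqrt{\log m})$, Stirling's formula gives $\mathcal E\ge cm^{-1/2}e^{-\beta_m^2/2}$. ∎

## 7. Examples and accuracy of the busy period approach

The table follows from Theorems 1 and 3 and the Corollary by computing $\psi$. In the last column we assume $\sqrt m\ll\Delta\ll m$.

| Service time of priority $i$ | Order of $\psi(x)$ | Order of $\gamma$ for $\Delta=O(\sqrt m)$ | Erlang's formula holds |
|---|---|---|---|
| Atom at $\omega$ | $1$ | $1$ | never |
| $\bar B(\omega-s)\sim Cs^\alpha$, $\alpha>0$ | $x^{\alpha/(\alpha+1)}$ | $m^{-\alpha/(2\alpha+2)}$ | iff $\Delta\gg m^{(\alpha+1)/(2\alpha+1)}$ |
| $\bar B(t)=e^{-t^\alpha}$, $\alpha>1$ | $x(\log\frac1x)^{1-1/\alpha}$ | $m^{-1/2}(\log m)^{1-1/\alpha}$ | iff $\Delta^2\gg m(\log m)^{1-1/\alpha}$ |
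| Gamma or phase type | $x$ | $m^{-1/2}$ | always |
| $\bar B(t)=e^{-t^\alpha}$, $0<\alpha<1$ | $x(\log\frac1x)^{1-1/\alpha}$ | $m^{-1/2}(\log m)^{1-1/\alpha}\sqrt{\log\log m}$ | if $\Delta^2\ge(1+\varepsilon)\frac{2-2\alpha}{\alpha}\,m\log\log m$ |
| $\bar B(t)\sim Ct^{-\alpha}$, $\alpha>1$ | $x^{\alpha/(\alpha-1)}$ | $(\log m/m)^{\alpha/(2\alpha-2)}$ | if $\Delta^2\ge(1+\varepsilon)\frac{m\log m}{\alpha-1}$ |

The constants in the last two rows are sharp by the Corollary.

The approximation proposed in [7] is
$$\hat\gamma=c_{i-1}+\frac\Lambda\lambda(c_i-c_{i-1}),\qquad c_j=\frac{\chi_j\pi_{m-1}(R_j)}{\sum_{k<m}\pi_k(R_j)+\chi_j\pi_{m-1}(R_j)},\qquad c_0=0.$$
Here $\chi_j$ is $\Lambda_j$ times the mean busy period of a one-channel system that serves priorities $1,\dots,j$ at speed $m$. By the recursion in [7], $\chi_j$ is a positive continuous function of $\lambda_1/m,\dots,\lambda_j/m$. Thus $\chi_i$ tends to some $\chi\in(0,\infty)$. For $i=1$,
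$$\chi=\Big(\int_0^\infty e^{-a_1t}\,dB(t)\Big)^{-1}-1.$$

Suppose $\beta_m$ is bounded below. Then $c_i\sim(\chi/r)E_m(R)$, and $c_{i-1}$ is exponentially smaller by (4). Hence
$$\hat\gamma\sim\frac\chi r\,\mathcal E.$$

By Theorem 2, the approximation has the correct order at every fixed load $r<1$, although its constant may be wrong. For example, take $i=1$, service uniform on $[0,2]$ and $r=0.9$. Then $\hat\gamma/\gamma\to1.28\ldots$, whereas $\mathcal E/\gamma\to1$.

Now let $\Delta=O(\sqrt m)$ and assume (RV). By Remark 1, the approximation has the correct order exactly when $e_m$ stays bounded away from zero and infinity. This includes exponential service with priority-dependent means, the case tested in [7]. For other tails the error can be a power of $m$. With $i=1$, $b=1$ and $\lambda=m$ we have $\hat\gamma\asymp m^{-1/2}$, while Theorem 1 gives
$$\gamma\sim\frac{2^{1/4}\Gamma(3/4)}{2\sqrt\pi}\,m^{-1/4}\approx0.411\,m^{-1/4}\qquad\text{for service uniform on }[0,2],$$
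$$\gamma\sim\frac{\log m}m\qquad\text{for }\bar B(t)=(1+t)^{-2}.$$
In these two examples $\psi(x)=\sqrt x$ and $\psi(x)=x^2$, respectively.

## 8. Conclusion

Under assumption (A), the loss probability of a large FCFD system at a fixed load below capacity depends on the shapes of the service time distributions, to leading order, only through an atom at the largest service time of the priority considered. Near critical load, under (RV), it is governed by the tail function $\psi$. This function determines both the order of the loss probability and the spare capacity needed for Erlang's formula.

Two boundary cases are not settled. When $\sigma_m$ has a finite positive limit, Theorem 3 gives the order of $\gamma$ and shows that Erlang's formula fails, but it does not give the constant. The transition window $\beta_m\sim L_m\to\infty$ is not covered.
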